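# On the Sharp Range of $\beta$ for the $\mathcal O(\sqrt d/K^{1/4})$ Convergence Rate of AdamW

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Dong and Lin proved that AdamW attains the rate $\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(\mathbf x^k)\|_1\le\mathcal O(\sqrt d/K^{1/4})$ when its two momentum parameters satisfy $\theta\le\beta\le\sqrt\theta$, whereas Adam attains it for every $\beta\in[0,1]$. This paper determines how far that interval can be widened. Let $R=L(f(\mathbf x^1)-f^*)/\sigma^2$, where $L$ is the smoothness constant and $\sigma^2$ bounds the noise variance. Unless the noise is almost zero, the upper end can be moved to $1$, and the lower end can be moved to $\theta^{1+(1+o(1))\ln K/\ln R}$ and no further, as $R\to\infty$. For any fixed $\beta<1$, AdamW keeps the order $\sqrt d/K^{1/4}$, but its worst-case constant is multiplied by $\exp(\Theta(R^{1/3}))$. With exact gradients and $\beta\le\theta^2$, the worst-case gradient norm of AdamW grows as $\Theta(\sqrt{dK})$, while that of Adam decays as $\mathcal O(\sqrt{d/K})$. In all our examples, weight decay shrinks the weights by less than 4% over the entire run. The results also hold for NAdamW.

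## 1 Introduction

AdamW (Loshchilov & Hutter, 2019) is Adam (Kingma & Ba, 2015) with one extra operation: every step multiplies the weights by $1-\eta\lambda$. For smooth nonconvex problems with bounded noise variance, Li et al. (2025a) proved

$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(\mathbf x^k)\|_1\le 76\,\frac{\sqrt d}{K^{1/4}}\sqrt[4]{\hat\sigma^2L\Delta}\tag{1}$$

under the settings recalled in Section 1.2. For Adam, their bound holds for every $\beta\in[0,1]$. For AdamW, they require $\theta\le\beta\le\sqrt\theta$, and their later analysis of Shampoo (Li et al., 2026) keeps this requirement.

The requirement is restrictive. Since $1-\theta$ is of order $K^{-1/2}$, it excludes every fixed $\beta<1$, including the default $0.999$, once $K$ is large. It also looks removable: it serves only to bound each coordinate of the update, and the total weight decay $\eta\lambda K$ tends to zero. We show that it can be relaxed considerably but cannot be removed.

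> **Algorithm 1: NAdamW (AdamW when $\tau=1$)**
>
> Initialize $\mathbf x^1$ and $\mathbf m^0=\mathbf v^0=0$. For $k=1,\dots,K$:
>
> - $\mathbf g^k=\mathrm{GradOracle}(\mathbf x^k)$
> - $\mathbf m^k=\theta\mathbf m^{k-1}+(1-\theta)\mathbf g^k$
> - $\mathbf v^k=\beta\mathbf v^{k-1}+(1-\beta)(\mathbf g^k)^{\odot2}$
> - $\widetilde{\mathbf m}^k=\tau\mathbf m^k+(1-\tau)\mathbf g^k$
> - $\mathbf x^{k+1}=(1-\eta\lambda)\mathbf x^k-\eta\,\widetilde{\mathbf m}^k/\sqrt{\mathbf v^k+\varepsilon}$

### 1.1 Contribution

We keep the other settings of Li et al. (2025a), let $\beta$ vary, and prove matching upper and lower bounds.

1. We locate the smallest $\beta$ for which (1) holds up to an absolute constant (Theorem 1).
2. For fixed $\beta<1$, we show that the worst-case constant is $\exp(\Theta((L\Delta/\sigma^2)^{1/3}))$ (Theorem 2).
3. With exact gradients, we show that the rate holds for $\theta^2<\beta\le1-\Theta(\ln K/K)$ and fails beyond both ends (Theorem 3).

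To our knowledge, these are the first lower bounds showing that the rate (1) needs a condition on $\beta$ for AdamW that it does not need for Adam.

### 1.2 Notation and Assumptions

Let $\|\cdot\|$ be the Euclidean norm, $\mathcal F_k=\sigma(\mathbf g^1,\dots,\mathbf g^k)$, $f^*$ a lower bound of $f$, and $\Delta=f(\mathbf x^1)-f^*$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Assumption 1.** $\|\nabla f(\mathbf y)-\nabla f(\mathbf x)\|\le L\|\mathbf y-\mathbf x\|$ for all $\mathbf x,\mathbf y\in\mathbb R^d$.

**Assumption 2.** $\mathbb E[\mathbf g^k\mid\mathcal F_{k-1}]=\nabla f(\mathbf x^k)$.

**Assumption 3.** $\mathbb E[\|\mathbf g^k-\nabla f(\mathbf x^k)\|^2\mid\mathcal F_{k-1}]\le\sigma^2$.

Fix $\gamma\in(0,\frac12]$ and $\zeta\in(0,1]$. Put $\hat\sigma^2=\max\{\sigma^2,\frac{L\Delta}{K\gamma^2}\}$ and $R=L\Delta/\hat\sigma^2$. The settings of Li et al. (2025a), assumed throughout, are

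$$1-\theta=\sqrt{\frac RK},\quad \eta=\sqrt{\frac{\Delta}{4KdL}},\quad\varepsilon=\frac{\hat\sigma^2}d,\quad\lambda=\frac{\zeta\sqrt d}{10K^{3/4}}\sqrt[4]{\frac{L^3}{\hat\sigma^2\Delta}},\quad\|\mathbf x^1\|_\infty\le\frac58\sqrt{\frac{K\Delta}{dL}}.$$

Here $\zeta=1$ is their largest weight decay. We write $a=1-\theta\le\frac12$ and $b=1-\beta$. We study the worst-case constant

$$\mathcal A=\sup\ \frac{\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(\mathbf x^k)\|_1}{\sqrt d\,(\hat\sigma^2L\Delta/K)^{1/4}},$$

where the supremum is over all objectives, oracles and initial points satisfying the above with the given $L,\Delta,\sigma,d$. Thus (1) says that $\mathcal A\le76$ when $\theta\le\beta\le\sqrt\theta$.

## 2 The Range of $\beta$ for AdamW

**Theorem 1.**

(i) If $R\le e^2$, then $\mathcal A\le C$ for every $\beta\in[0,1]$. If $R>e^2$ and $R\ln^2R\le K$, then $\mathcal A\le C$ whenever
$$\theta^{\,1+\frac{\ln K-2\ln\ln R}{\ln R}}\le\beta\le1 .$$

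(ii) For every $\delta\in(0,1]$ there is $R_0=R_0(\delta,\zeta)$ such that $\mathcal A\ge R^{\delta/3}$ whenever $R\ge R_0$, $d\ge K$, and
$$0\le\beta\le\theta^{\,1+(1+\delta)\frac{\ln K}{\ln R}} .$$

Since $R\le K$, the two parts identify the critical exponent as $1+(1+o(1))\ln K/\ln R$ when $R\to\infty$, uniformly over $K\ge R\ln^2R$.

### 2.1 The Transition Is Abrupt

**Corollary 1.** Fix $\alpha\in(0,1)$, $\rho\ge0$ and $\zeta$. Let $R=K^\alpha$, $\beta=\theta^\rho$, $d\ge K$, and $K\to\infty$. If $\rho<1+1/\alpha$, then $\mathcal A=\mathcal O(1)$. If $\rho>1+1/\alpha$, then
$$\mathcal A=K^{\frac{1-\alpha}4+\alpha-\frac{1-\alpha}{\rho-2}+o(1)}.$$

The exponent of $K$ therefore jumps from $0$ to $(1-\alpha)/4$ at the threshold.

### 2.2 The Cost of a Fixed $\beta$

**Theorem 2.** Fix $L,\Delta,\sigma>0$, $\zeta$, and $\beta\in[0,1)$, with $\zeta^2L\Delta/\sigma^2\ge C$. For all sufficiently large $K$ and all $d\ge K$,
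$$\exp\Big(c\sqrt[3]{\zeta^2L\Delta/\sigma^2}\Big)\le\mathcal A\le\exp\Big(C\sqrt[3]{\zeta^2L\Delta/\sigma^2}\Big).$$

The upper bound holds in every dimension. So AdamW with $\beta=0.999$ does converge at the order $\sqrt d/K^{1/4}$, but no bound of this order has a constant polynomial in $L\Delta/\sigma^2$.

### 2.3 The Noiseless Case

When $\sigma=0$, the momentum parameter $\theta=1-\gamma$ is a constant, and (1) becomes $\mathcal O(\sqrt{dL\Delta/K})$.

**Theorem 3.** Let $\sigma=0$ and fix $\theta$. The constants $d_0,K_0,c_1>0$ and those in $\Theta(\cdot)$ below depend only on $\theta$ and $\zeta$.

(i) If $\beta\le\theta^2$, $d\ge d_0$ and $K\ge K_0$, the worst-case value of $\frac1K\sum_k\|\nabla f(\mathbf x^k)\|_1$ is $\Theta(\sqrt{dL\Delta K})$.

(ii) Let $\beta_0>\theta^2$. If $\zeta^2(1-\theta)^3\le(1-\sqrt\theta)(1-\theta^2/\beta_0)$, then $\mathcal A\le C$ for all $\beta\in[\beta_0,\,1-\frac{\ln K}K]$.

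(iii) If $1-c_1\frac{\ln K}K\le\beta\le1-\frac1K$ and $d\ge K\ge K_0$, then $\mathcal A\ge K^{c_1}$.

Parts (i) and (iii) hold for every fixed $\zeta>0$, so reducing $\lambda$ by a constant factor does not help. Part (iii) includes the choice $\beta=1-1/K$ used in analyses without weight decay (Défossez et al., 2022; Li et al., 2025b).

### 2.4 Scope of the Results

The results concern the averaged criterion (1) and the settings of Section 1.2, without bias correction. Outside $\theta\le\beta\le\sqrt\theta$, we do not claim the additional conclusion $\|\mathbf x^k\|_\infty<1/\lambda$ of Li et al. (2025a). Our hard instances start at $\mathbf x^1=0$ and use exact gradients, which satisfy Assumption 3 for every $\sigma$. Their objectives depend on $K$ and on the hyperparameters. The constants are large and unoptimized, so the examples limit what can be proved rather than predict ordinary training runs.

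## 3 Extension to NAdamW and General Bounds

All results of Section 2 hold for NAdamW with any $\tau\in[\theta,1]$, which we assume from now on. They are derived in Section 7. For an integer $n\ge0$, define
$$\Gamma_n=\zeta^2R\,\theta^{2n}.$$

**Theorem 4.** Let $\beta\in[0,1]$.

(i) Suppose that $n=0$, or that $\beta>0$ and
$$\zeta^2a^3\sum_{j=0}^{n-1}(\theta^2/\beta)^j\le b.\tag{2}$$
Then $\mathcal A\le C\exp(20\,\Gamma_n^{1/3})$.

(ii) If in addition $\beta\le\theta$, then $\mathcal A\le C(1+\Gamma_n)/\sqrt a$.

(iii) If $\beta\ge\sqrt\theta$ and $a\ln R\le\max\{1,Kb\}$, then $\mathcal A\le C$.

**Theorem 5.** Let $n,J\ge1$ be integers and $Z=10^{11}J(1+an)$. Suppose that
$$Z^2\beta^n\le\zeta^2a\,\theta^{2n},\qquad JZ^2\le\Gamma_n,\qquad 2^J\sqrt a\le8.\tag{3}$$
Then $\mathcal A\ge c\,(2^J+4^J\sqrt a\,\Gamma_n/Z^2)$ for every $d\ge K$.

## 4 Literature Comparisons

### 4.1 AdamW: Comparison with Li et al. (2025a)

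When $\theta\le\beta\le\sqrt\theta$, condition (2) holds for every $n$, so Theorem 4 recovers (1) up to a constant. We adapt their descent inequality, and Lemma 2 below is a pathwise form of their Lemma 4, which goes back to Li et al. (2025b). Their proof needs a uniform bound on $|\mathbf m_i^k|/\sqrt{\mathbf v_i^k}$. The standard Cauchy–Schwarz bound on this ratio is finite only for $\beta>\theta^2$ (see, e.g., Yu et al., 2026). Our proof allows unbounded updates.

### 4.2 AdamW: Comparison with Xie and Li (2024)

Xie and Li proved that, for $\theta\le\beta$, a convergent run of deterministic AdamW ends at a KKT point of $f$ over the ball $\|\mathbf x\|_\infty\le1/\lambda$. They also showed that the iterates can converge outside this ball when $\theta>\beta$. Leaving the ball is the starting point of our examples. Their results are asymptotic and give no threshold for the rate, and Theorem 1 shows that this threshold is not $\beta=\theta$. The logarithmic telescoping in our proof of Theorem 4(iii) is in the spirit of their average-update bound and of Défossez et al. (2022).

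### 4.3 Comparison with Other Counterexamples

The examples of Reddi et al. (2018), Zhang et al. (2022), and Heilman and Mohanty (2026) use losses that change between steps, and they already defeat Adam. Ours use one fixed loss, with parameters for which Adam provably satisfies (1). Wang and Ning (2026) exhibit bounded nonconvergent trajectories of continuous-time AdamW, which stay near the critical set for small $\lambda$. In Theorem 3(i), the gradient norm instead grows with the horizon. We borrow from Drori and Shamir (2020) the strategy of prescribing a trajectory and then interpolating an objective.

## 5 Proof of Theorem 4

In Sections 5–7 we replace $f(\mathbf x)$ by $\frac L\varepsilon f(\frac{\sqrt\varepsilon}L\mathbf x)$ and rescale the iterates accordingly. This preserves $\mathcal A$ and gives
$$L=\varepsilon=1,\quad\eta=\frac a2,\quad\sigma^2\le d,\quad\Delta=a^2Kd,\quad\Lambda:=\eta\lambda K=\frac{\zeta\sqrt a}{20},\quad\|\mathbf x^1\|_\infty\le\frac54\eta K.$$
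The denominator of $\mathcal A$ becomes $d\sqrt a$. Write
$$\nabla^t=\nabla f(\mathbf x^t),\quad\xi^t=\mathbf g^t-\nabla^t,\quad\mathbf s^t=\sqrt{\mathbf v^t+1},\quad\mathbf u^t=\widetilde{\mathbf m}^t/\mathbf s^t,$$
so that $\mathbf x^{t+1}-\mathbf x^t=-\eta(\mathbf u^t+\lambda\mathbf x^t)$. Gradients and moments with index $t\le0$ are zero. Let $n_0=\lceil1/a\rceil$. Since $a\le\frac12$, we have $an_0\le\frac32$, $\theta^{1/a}\ge\frac14$, and $\frac18\le\theta^{n_0}\le\frac1e$.

For a random sequence $\mathbf z$, let $[\mathbf z]_k^2=\sum_{t=1}^k\mathbb E\|\mathbf z^t\|^2$. Define $N^2=aKd$, $\phi=\min\{1,Kb\}$, and
$$F_k=\mathbb E f(\mathbf x^k)-f^*,\quad P_k=\mathbb E\sum_{t\le k,\,i}\frac{|\nabla_i^t|^2}{\mathbf s_i^t},\quad Q_k=\mathbb E\sum_{t\le k,\,i}\mathbf s_i^t|\mathbf u_i^t|^2,\quad V_k=[\mathbf u+\lambda\mathbf x]_k .$$
These are finite by induction, because $|\mathbf u_i^t|\le|\widetilde{\mathbf m}_i^t|$. Also, $[\mathbf u]_k^2\le Q_k$, and smoothness gives $\mathbb E\|\nabla^t\|^2\le2F_t$. Unrolling the update gives, for $t\le k$,
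$$\lambda|\mathbf x_i^t|\le\Lambda\Big(\frac54+\frac1K\sum_{r\le k}|\mathbf u_i^r|\Big).\tag{4}$$

**(1). The Descent Inequality.** We sum the smoothness inequality, multiply by $2/\eta$, and use $2\nabla_i\mathbf u_i=(\nabla_i^2+\widetilde{\mathbf m}_i^2-(\widetilde{\mathbf m}_i-\nabla_i)^2)/\mathbf s_i$. This yields
$$\frac4aF_{k+1}+P_k+Q_k\le4N^2+[\widetilde{\mathbf m}-\nabla]_k^2+\frac a2V_k^2+W_k,\qquad W_k=2\,\mathbb E\sum_{t\le k,\,i}|\nabla_i^t|\,\lambda|\mathbf x_i^t|.$$
By Lemma 1 and $\theta^2+a\le1$, the two middle terms on the right total at most $18N^2+\frac12V_k^2\le18N^2+0.56(Q_k+N^2)$. Hence
$$\frac4aF_{k+1}+P_k+0.44\,Q_k\le23N^2+W_k.\tag{5}$$

**(2). Splitting the Update.** Suppose that $|\mathbf u_i^t|=\mathbf y_i^t+\mathbf h_i^t$ with nonnegative parts, and put $\bar y_i=\frac1K\sum_{t\le k}\mathbf y_i^t$. We say that the splitting has *gain* $\Gamma$ if, for every $k\le K$,
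$$\zeta^2a\phi\,\bar y_i^2\le8\ \text{ surely for all }i,\qquad\zeta^2R\,[\mathbf h]_k^2\le\Gamma(Q_k+N^2).\tag{6}$$
The trivial splitting $\mathbf y=0$ has gain $\zeta^2R\le K$. By (4) and Cauchy–Schwarz,
$$W_k\le2\Lambda\,\mathbb E\sum_{t\le k,\,i}|\nabla_i^t|\Big(\frac54+\bar y_i\Big)+H_k,\qquad H_k=\frac{2\Lambda}K\Big(\sum_{t\le k}\sqrt{2F_t}\Big)\Big(\sum_{t\le k}\sqrt{\mathbb E\|\mathbf h^t\|^2}\Big).$$
Young's inequality bounds the first term by $\frac12P_k+\mathbb E\sum_i\big(\frac a{50}+\frac{\zeta^2a\bar y_i^2}{100}\big)\sum_{t\le k}\mathbf s_i^t$.

Let $\nu_i=\sum_{t\le k}|\xi_i^t|^2$ and $\pi_i=\sum_{t\le k}|\nabla_i^t|^2/\mathbf s_i^t$. Lemma 2 and (6) give
$$\sum_{t\le k}\mathbf s_i^t\le2K+\frac{\nu_i}2+4\pi_i,\tag{7}$$
$$\zeta^2a\bar y_i^2\sum_{t\le k}\mathbf s_i^t\le K\bar y_i^2+4\sqrt{K\bar y_i^2\cdot a\nu_i}+32\pi_i\le3K\bar y_i^2+2a\nu_i+32\pi_i .$$
Moreover, $\mathbb E\sum_iK\bar y_i^2\le Q_k$, $\mathbb E\sum_ia\nu_i\le N^2$, and $\mathbb E\sum_i\pi_i=P_k$. Thus $W_k\le0.9P_k+0.03Q_k+0.07N^2+H_k$, and (5) implies
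$$\frac4aF_{k+1}+0.1P_k+0.4Q_k\le D_k:=24N^2+H_k.$$
The sequence $D_k$ is nondecreasing and $F_1=aN^2$. Therefore $F_t\le\frac a4D_k$ for $t\le k$, and $Q_k+N^2\le3D_k$.

Cauchy–Schwarz and (7) also give $\sum_{k\le K}\mathbb E\|\nabla^k\|_1\le\sqrt{P_K(3Kd+4P_K)}$. Since $P_K\le10D_K$,
$$\frac1{Kd\sqrt a}\sum_{k\le K}\mathbb E\|\nabla^k\|_1\le6\sqrt{D_K/N^2}+20\sqrt a\,D_K/N^2.\tag{8}$$

**(3). Bounding the Growth of $D_k$.** We may assume $1\le\Gamma\le K$, by increasing $\Gamma$ or using the trivial splitting. Divide the iterations into blocks of length $T=\lfloor K/\Gamma^{1/3}\rfloor$. There are at most $2\Gamma^{1/3}+1$ blocks. Let $E_j=D_{\min\{jT,K\}}$.

Block $i$ contributes at most $T\sqrt{aE_i/2}$ to the first sum in $H_k$. By (6), it contributes at most $\sqrt{3T\Gamma E_i/(\zeta^2R)}$ to the second. Using $R=a^2K$,
$$E_j\le24N^2+\frac1{10}\sqrt{\frac{3\Gamma T^3}{2K^3}}\Big(\sum_{i\le j}\sqrt{E_i}\Big)^2\le24N^2+\frac18\Big(\sum_{i\le j}\sqrt{E_i}\Big)^2.$$
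For $Y=\max_j4^{-j}E_j$, this gives $Y\le6N^2+Y/2$. Hence $D_K\le48e^{3\Gamma^{1/3}}N^2$, and the right side of (8) is at most $Ce^{3\Gamma^{1/3}}$.

**(4). Choosing the Splitting.**

*Part (i).* It suffices to find a splitting of gain $250\Gamma_n$. If $n<n_0$, then $\theta^n\ge\frac14$ and the trivial splitting works.

Let $n\ge n_0$. Unroll $\mathbf m^t$ for $n$ steps and for $n-n_0$ steps, and subtract $\theta^{n_0}$ times the second identity from the first:
$$(1-\theta^{n_0})\mathbf m^t=\sum_{j<n}\omega_j\mathbf g^{t-j}+\theta^n(\mathbf m^{t-n}-\mathbf m^{t-n+n_0}),\qquad0\le\omega_j\le a\theta^j.$$
Put $M=1/(\zeta\sqrt a)$. Cauchy–Schwarz and (2) give $\sum_{j<n}a\theta^j|\mathbf g_i^{t-j}|\le M\sqrt{\mathbf v_i^t}$. In particular, $(1-\tau)|\mathbf g_i^t|\le M\sqrt{\mathbf v_i^t}$. Since $(1-\theta^{n_0})^{-1}\le1.6$,
$$|\mathbf u_i^t|\le2.6M+1.6\,\theta^n|\mathbf m_i^{t-n+n_0}-\mathbf m_i^{t-n}|.$$
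Take $\mathbf y_i^t=\min\{|\mathbf u_i^t|,2.6M\}$, which satisfies the first condition in (6). Lemma 1 gives
$$[\mathbf h]_k\le\theta^n(10N+4V_k),\qquad\text{hence}\qquad[\mathbf h]_k^2\le250\,\theta^{2n}(Q_k+N^2).$$

*Part (ii).* In both cases above, Lemma 1(d) gives $[\mathbf h]_K\le46\,\theta^n\sqrt{Kd}$. Hence
$$H_K\le2\Lambda\sqrt{aD_K/2}\,\sqrt K\,[\mathbf h]_K\le4\sqrt{\Gamma_nKd\,D_K}.$$
It follows that $D_K\le48N^2(1+\Gamma_n/a)$, and (8) proves the claim.

*Part (iii).* Let $\bar s=\max\{R,1\}$ and $\mathbf h_i^t=|\mathbf u_i^t|\,\mathbf 1\{\mathbf s_i^t>\bar s\}$. Then $R[\mathbf h]_k^2\le Q_k$, so the second condition in (6) holds with $\Gamma=1$. If $\beta=1$, the first holds because $\phi=0$.

Otherwise, fix a coordinate and drop its index. Let $T$ be the last $t\le k$ with $s^t\le\bar s$; if there is none, then $\bar y=0$. We have $\widetilde m^t=\sum_j\omega_jg^{t-j}$ with nonnegative weights of total at most $1$, and
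$$\sum_j\omega_j\beta^{-j}\le1-\tau+\frac{\tau a}{1-\sqrt\theta}\le2.$$
Jensen's inequality, $(s^t)^2\ge\beta(s^{t-1})^2+b(g^t)^2$, and $\ln(1/\beta)\le2b$ then give
$$\sum_{t\le T}(u^t)^2\le2\sum_{t\le T}\frac{(g^t)^2}{(s^t)^2}\le\frac2b\sum_{t\le T}\ln\frac{(s^t)^2}{\beta(s^{t-1})^2}\le4K+\frac{4\ln\bar s}b.$$
Therefore $a\phi\bar y^2\le4+4a\ln\bar s/\max\{1,Kb\}\le8$. ∎

### 5.1 Supporting Lemmas

**Lemma 1.** For $k\le K$:

(a) $V_k\le1.05[\mathbf u]_k+N/16$, and hence $V_k^2\le1.11(Q_k+N^2)$.

(b) $[\widetilde{\mathbf m}-\nabla]_k\le3N+\frac\theta2V_k$.

(c) $[(\mathbf m^t-\mathbf m^{t-n_0})_t]_k\le6N+2V_k$.

(d) If $\beta\le\theta$, then $[\mathbf u]_K$ and $V_K$ are at most $9\sqrt{Kd}$.

*Proof.* By (4), $[\lambda\mathbf x]_k\le\Lambda(\frac54\sqrt{Kd}+[\mathbf u]_k)$, which gives (a). Next,
$$\mathbf m^t-\nabla^t=-\theta^t\nabla^1-\sum_{r=2}^t\theta^{t-r+1}(\nabla^r-\nabla^{r-1})+a\sum_{r=1}^t\theta^{t-r}\xi^r.\tag{9}$$
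In the norm $[\cdot]_k$, the first term is at most $N$, because $\|\nabla^1\|^2\le2aN^2$. The second is at most $\frac\theta a\eta V_k=\frac\theta2V_k$, by Young's convolution inequality. The third is at most $N$, by orthogonality of martingale differences. Since $\widetilde{\mathbf m}-\nabla=\tau(\mathbf m-\nabla)+(1-\tau)\xi$ and $1-\tau\le a$, part (b) follows.

The difference $\nabla^t-\nabla^{t-n_0}$ is a sum of $n_0$ increments, so its norm is at most $\sqrt{n_0}\|\nabla^1\|+n_0\eta V_k\le2N+V_k$. Adding $2[\mathbf m-\nabla]_k$ proves (c).

For (d), let $\widehat{\mathbf m}^t=\beta\widehat{\mathbf m}^{t-1}+b\mathbf g^t$ with $\widehat{\mathbf m}^0=0$. Jensen's inequality gives $|\widehat{\mathbf m}_i^t|\le\sqrt{\mathbf v_i^t}$. Expand $\widetilde{\mathbf m}-\widehat{\mathbf m}$ as in (9). The gradient increments have coefficients of size $|\tau\theta^j-\beta^j|\le\theta^j$, and the noise has norm at most $2\sqrt{Kd}$. Thus
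$$[\mathbf u]_K\le\sqrt{Kd}+[\widetilde{\mathbf m}-\widehat{\mathbf m}]_K\le4\sqrt{Kd}+V_K/2.$$
Combining this with (a) proves (d). ∎

**Lemma 2.** Surely, $\sum_{t\le k}\mathbf s_i^t\le K+\sqrt{2\phi K\nu_i}+4\phi\pi_i$.

*Proof.* Drop $i$. We have $(s^t)^2\le1+A_t+B_t$, where $A_t=2b\sum_{r\le t}\beta^{t-r}(\xi^r)^2$ and $B_t=2b\sum_{r\le t}\beta^{t-r}(\nabla^r)^2$. Using $s^t\ge\beta^{(t-r)/2}s^r$,
$$s^t\le\sqrt{1+A_t}+\frac{B_t}{s^t}\le1+\sqrt{A_t}+2b\sum_{r\le t}\beta^{(t-r)/2}\frac{(\nabla^r)^2}{s^r}.$$
Sum over $t$ and apply Cauchy–Schwarz to $\sum_t\sqrt{A_t}$. The claim follows from $b\sum_{j<K}\beta^j\le\phi$ and $b\sum_{j<K}\beta^{j/2}\le2\phi$. ∎

## 6 Proof of Theorem 5

We prescribe nonnegative vectors $\mathbf g^1,\dots,\mathbf g^K$ and feed them to Algorithm 1 from $\mathbf x^1=0$. Then $\mathbf u^k\ge0$, and $\mathbf z^k=-\lambda\mathbf x^k$ satisfies
$$\mathbf x^{k+1}-\mathbf x^k=\eta(\mathbf z^k-\mathbf u^k),\qquad0.95\,\frac\Lambda K\sum_{t<k}\mathbf u_i^t\le\mathbf z_i^k\le\frac1{20}\max_{t\le k}\mathbf u_i^t.\tag{10}$$
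Define the *balance* of coordinate $i$ by
$$\Phi_i^k=\sum_{t<k}\frac{\mathbf g_i^t+\mathbf g_i^{t+1}}2(\mathbf x_i^{t+1}-\mathbf x_i^t)-\frac12|\mathbf g_i^k|^2.$$
By Lemma 3 below, the prescribed vectors are the exact gradients of an admissible objective if, for some unit vector $\mathbf e$ and $\ell_k=\langle\mathbf e,\mathbf x^{k+1}-\mathbf x^k\rangle$,
$$\|\mathbf x^{k+1}-\mathbf x^k\|\le\tfrac32\ell_k,\qquad\|\mathbf g^{k+1}-\mathbf g^k\|\le\tfrac14\ell_k\qquad(k<K),\tag{11}$$
$$\sum_i\Phi_i^k\ge-\Delta\qquad(k\le K).\tag{12}$$

A *launch* of height $G\ge1$ and length $T$ is a sequence $p_0,\dots,p_T\in[0,G]$ with two properties:

- $p_0=p_T=0$ and $|p_t-p_{t-1}|\le aG$;
- a coordinate that starts with zero moments and receives the gradients $p_1,\dots,p_T$ has $\sum_{t<T}u^t\ge4K/\Lambda$.

By (10), a launched coordinate has $z\ge3.8$ for the rest of the run.

**Proposition 1.** Let $\beta\le\theta^2$, let $J\ge1$ satisfy $2^J\sqrt a\le8$, and put $T=\lfloor K/(4J)\rfloor$. Suppose there is a launch of height $G$ and length $T$ with $aT\ge10^8G^2$. Then for every $d\ge10^6G^2/a$, in particular for every $d\ge K$,
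$$\mathcal A\ge c\,(2^J+4^Ja^{3/2}K/G^2).$$

*Proof.* **(1). Prescribing the Gradients.** Call the first $\lceil d/2\rceil$ coordinates the *clock*. Each has gradient
$$w_k=\frac{\sqrt a}4\,2^{\min\{(k/T-1)_+,\,J-1\}}\le1.$$
Let $\mu=10^{-4}$. For $j=1,\dots,J$, group $j$ consists of $d_j=4^{j-1}\lfloor\mu dw_1^2/G^2\rfloor$ further coordinates. The floor is at least $1$, so
$$d_jG^2\ge\tfrac12\mu dw_{jT}^2,\qquad\sum_{j:\,jT\le k}d_jG^2\le\tfrac43\mu dw_k^2.\tag{13}$$
In particular, all groups fit in $\mathbb R^d$. A coordinate of group $j$ has gradient
$$\mathbf g_i^k=\begin{cases}0,&k\le jT,\\ p_{k-jT},&jT\le k\le(j+1)T,\\ \eta t,&k=(j+1)T+t,\ t\ge0.\end{cases}$$
We call the last phase the *ramp*. Unused coordinates have gradient zero.

During the launch, $u\le G$. At step $t$ of the ramp, the launch contributes at most $\theta^tG$ to $\widetilde m$, and the ramp contributes
$$\eta\sum_{r=1}^t(1-\tau\theta^r)\le\eta\sum_{r=1}^t(1-\beta^r)\le\sqrt v.$$
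The first inequality uses $\beta^r\le\theta^{2r}\le\tau\theta^r$. The second is Jensen's inequality, since the middle expression is the exponential average of the ramp with parameter $\beta$. So along the ramp,
$$u\le1+\theta^tG,\qquad z\ge3.8.\tag{14}$$
In every phase $0\le u\le2G$. By (10), the position and the gradient of a group coordinate each change by at most $aG$ per step.

**(2). Verifying (11).** Let $\mathbf e$ be the unit vector with equal negative entries on the clock and zeros elsewhere. On the clock, $\widetilde m^k$ is nondecreasing and $\widetilde m^k/\sqrt2\le u^k\le\widetilde m^k$. Thus (10) gives
$$u^k-z^k\ge0.65\,\widetilde m^k>0.\tag{15}$$
For $k<T$, only the clock moves and $\mathbf g^{k+1}=\mathbf g^k$, so (11) holds.

For $k\ge T$, we have $\widetilde m^k\ge(1-\theta^T)w_k/2\ge0.49w_k$, and hence $\ell_k\ge aw_k\sqrt d/10$. By (13), the changes of position and of gradient on the groups each have norm at most $aw_k\sqrt{4\mu d/3}\le0.12\,\ell_k$. The clock gradient changes by at most $\sqrt d\,w_k/T\le10^{-7}\ell_k$ in norm. This proves (11).

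**(3). Verifying (12).** A clock coordinate has balance at least $-\eta\sum_{t\le k}w_t^2-\frac12w_k^2$. Since $w_t$ doubles every $T$ steps on $[T,JT]$, we have $\sum_{t\le k}w_t^2\le(3T+(k-JT)_+)w_k^2$.

A group coordinate has balance at least $-\eta TG^2-\frac12G^2\ge-aTG^2$ during its launch, and at least $-\eta TG^2$ when the launch ends. By (14), step $t\to t+1$ of the ramp adds
$$\eta^2(t+\tfrac12)(z-u-1)\ge\eta^2(t+\tfrac12)(1-\theta^tG).$$
Since $\eta^2\sum_{t\ge0}(t+\frac12)\theta^t\le\frac14$, the balance after $t$ ramp steps is at least $a^2t^2/8-aTG^2$.

By (13), the negative terms in all these bounds have total magnitude at most
$$S_k=a\,d\,w_k^2\big(2T+\tfrac12(k-JT)_+\big).$$
If $k\le3T$, then $w_k^2\le a$ and $S_k\le3a^2dT\le\Delta$.

If $k>3T$, let $j=\min\{J,\lfloor k/T\rfloor-2\}$ and $t=k-(j+1)T\ge T$. Then $w_k\le8w_{jT}$ and $(k-JT)_+\le2t$, so $S_k\le192\,adw_{jT}^2t$. The positive term of group $j$ alone is larger:
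$$d_j\frac{a^2t^2}8\ge\frac{\mu aT}{16G^2}\,adw_{jT}^2t\ge625\,adw_{jT}^2t.$$
This proves (12).

**(4). The Gradient Norm.** Since $(J+1)T\le K/2$, every $k\ge3K/4$ has $\|\mathbf g^k\|_1\ge\frac d2w_K+d_J\eta K/4$. Substituting $w_K=2^{J-3}\sqrt a$ and (13), averaging over $k$, and dividing by $d\sqrt a$ proves the claim. ∎

*Proof of Theorem 5.* Put $T=\lfloor K/(4J)\rfloor$ and
$$G=\frac{3\cdot10^6J(1+an)}{\zeta\sqrt a\,\theta^n},\qquad\text{so that}\qquad G^2=9\cdot10^{-10}\,\frac{Z^2aK}{\Gamma_n}.$$
The first condition in (3) gives $\beta\le\theta^2$ and $\beta^nG^2\le1$. The second gives $T\ge K/(8J)$ and $aT\ge10^8G^2$, and hence $T\ge3n_0+n$.

Consider a pulse that rises linearly from $0$ to $G$ in $n_0$ steps, returns linearly to $0$ in $n_0$ steps, and then stays zero for $n+n_0$ steps. Repeat it as often as fits in $T$ steps, and pad with zeros.

At step $2n_0$ of each pulse, $m\ge a\theta^{2n_0}n_0G\ge\theta^{2n_0}G$ and $v\le G^2$. At the $n_0$ steps starting from $2n_0+n$, we therefore have $v\le1$ and $\widetilde m\ge\theta^{3n_0+n}G$, so $u\ge\theta^nG/725$. Consequently,
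$$\sum_{t<T}u^t\ge\frac T{2(3n_0+n)}\cdot\frac{n_0\theta^nG}{725}\ge\frac{T\theta^nG}{4350(1+an)}\ge\frac{4K}\Lambda.$$
The sequence is a launch, and Proposition 1 completes the proof. ∎

**Remark 1 (Where the Threshold Comes From).** Informally, a coordinate must move at speed about $a^{-1/2}$ to leave the ball $\|\mathbf x\|_\infty\le1/\lambda$. After a pulse, $n$ steps with zero gradient multiply $m^2/v$ by $(\theta^2/\beta)^n$, so we need $(\theta^2/\beta)^n\approx1/a$. Only a fraction $\theta^{2n}$ of the squared momentum survives this wait. Once the coordinate is outside the ball, weight decay drags it uphill and returns about $\Gamma_n$ times the objective value spent on the launch. Solving $\Gamma_n=1$ with $\zeta=1$ and $\beta=\theta^\rho$ gives $\rho=1+\ln K/\ln R$.

**Remark 2 (Where the Cube Root Comes From).** When the run is divided into $J$ rounds, the return per round is about $\Gamma_n/J^3$. The objective can therefore be multiplied by a constant about $\Gamma_n^{1/3}$ times. Step (3) of Section 5 shows that no instance does better.

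### 6.1 Supporting Lemma

Inequality (16) below is the smooth interpolation condition of Taylor et al. (2017). The envelope construction follows Azagra et al. (2018). We include the argument because we also need a global lower bound on $f$.

**Lemma 3.** If (11) and (12) hold, there is a function $f\ge-\Delta$ with $1$-Lipschitz gradient such that $f(\mathbf x^1)=0$ and $\nabla f(\mathbf x^k)=\mathbf g^k$ for all $k\le K$.

*Proof.* Put $f_k=\sum_{t<k}\frac12\langle\mathbf g^t+\mathbf g^{t+1},\mathbf x^{t+1}-\mathbf x^t\rangle$. For $j<k$, let $\ell=\sum_{t=j}^{k-1}\ell_t\le\|\mathbf x^k-\mathbf x^j\|$. By (11), $\|\mathbf g^t-\mathbf g^j\|+\|\mathbf g^t-\mathbf g^k\|\le\ell/4$ for $j\le t\le k$. Thus each such $\mathbf g^t$ is within $\ell/8$ of $\frac12(\mathbf g^j+\mathbf g^k)$, and
$$\Big|f_k-f_j-\tfrac12\langle\mathbf g^j+\mathbf g^k,\mathbf x^k-\mathbf x^j\rangle\Big|\le\tfrac3{16}\ell^2\le\tfrac14\|\mathbf x^k-\mathbf x^j\|^2-\tfrac14\|\mathbf g^k-\mathbf g^j\|^2.\tag{16}$$

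Define
$$\psi_k(\mathbf x)=f_k+\langle\mathbf g^k,\mathbf x-\mathbf x^k\rangle+\tfrac12\|\mathbf x-\mathbf x^k\|^2+\tfrac12\|\mathbf x\|^2,$$
and let $\psi$ be the convex envelope of $\min_k\psi_k$. Its conjugate $\max_k\psi_k^*$ is $\frac12$-strongly convex, so $\nabla\psi$ is $2$-Lipschitz. By cocoercivity, $f=\psi-\frac12\|\cdot\|^2$ has a $1$-Lipschitz gradient. By (12), every $\psi_k$ dominates the convex function $\frac12\|\cdot\|^2-\Delta$, so $f\ge-\Delta$.

The minimum of $\psi_k$ minus the tangent plane of $\psi_j$ at $\mathbf x^j$ equals
$$f_k-f_j-\tfrac12\langle\mathbf g^j+\mathbf g^k,\mathbf x^k-\mathbf x^j\rangle+\tfrac14\|\mathbf x^k-\mathbf x^j\|^2-\tfrac14\|\mathbf g^k-\mathbf g^j\|^2,$$
which is nonnegative for all $j,k$ by (16). Hence $\psi$ lies between that plane and $\psi_j$. It follows that $f(\mathbf x^j)=f_j$ and $\nabla f(\mathbf x^j)=\mathbf g^j$. ∎

## 7 Proofs of the Results in Section 2

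### 7.1 Proof of Theorem 1

(i) If $R\le e^2$, use Theorem 4(i) with $n=0$. Otherwise, the hypothesis reads $a\ln R\le1$, so Theorem 4(iii) covers $\beta\ge\sqrt\theta$.

For $\beta\le\sqrt\theta$, we have $b\ge a/2$. Let $n$ be the largest integer with $\theta^{2n}\ge1/R$. Then $\Gamma_n\le4$ and $an\le\frac12\ln R$. The exponent in the theorem equals $2+2\ln\frac1{a\ln R}/\ln R\ge2$, so $(\theta^2/\beta)^j\le1/(a\ln R)$ for $j\le n$. The left side of (2) is thus at most $a^2n/\ln R\le a/2\le b$, and Theorem 4(i) applies.

(ii) Put $\delta'=\delta/(1+\delta)\ge\delta/2$. Let $n$ be the smallest integer with $\theta^{2n}\le R^{-1/(1+\delta)}$. Then
$$an\le1+\ln R,\qquad\Gamma_n\ge\tfrac14\zeta^2R^{\delta'},\qquad(\beta/\theta^2)^n\le K^{-1/2}R^{\frac1{2(1+\delta)}}=aR^{-\delta'/2}.$$
Let $J$ be the largest integer with $2^J\le\min\{R,8/\sqrt a\}$. Then $Z=\mathcal O(\ln^2R)$, so (3) holds for $R\ge R_0$. Either $2^J\ge R/2$ or $4^J\sqrt a\ge1$. In both cases, Theorem 5 gives $\mathcal A\ge R^{\delta/3}$ after increasing $R_0$. ∎

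### 7.2 Proofs of Corollary 1 and Theorem 2

The first claim of Corollary 1 follows from Theorem 1(i). For the second, $a=K^{-(1-\alpha)/2}$ and $\rho>2$.

- For the upper bound, take the largest $n$ with $(\theta^2/\beta)^n\le1/(a\ln^2K)$.
- For the lower bound, take the smallest $n$ with $(\theta^2/\beta)^n\ge(\ln K)^5/a$, and the largest $J$ with $2^J\sqrt a\le8$.

Both choices have $an=\mathcal O(\ln K)$ and $\Gamma_n=K^{\alpha-(1-\alpha)/(\rho-2)+o(1)}$, with a positive exponent. They satisfy (2) and (3), respectively, for large $K$. Theorems 4(ii) and 5 then give $\mathcal A=K^{o(1)}\Gamma_n/\sqrt a$.

In Theorem 2, $R=L\Delta/\sigma^2$ for large $K$, and $a\to0$. The upper bound is Theorem 4(i) with $n=0$. For the lower bound, take $n=n_0$, so that $\Gamma_n\ge\zeta^2R/64$ and $1+an\le\frac52$. The second condition in (3) holds for $J=\lfloor c(\zeta^2R)^{1/3}\rfloor$. The other two hold for large $K$, because $J$ is fixed and $\beta^{1/a}/a\to0$. Hence $\mathcal A\ge c2^J$. ∎

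### 7.3 Proof of Theorem 3

Here $a$ and $\Lambda$ are constants and $R=a^2K$. Before rescaling, the denominator of $\mathcal A$ is $\sqrt{dL\Delta/(aK)}$.

(i) Theorem 4(ii) with $n=0$ gives $\mathcal A=\mathcal O(K)$. For the lower bound, let $G=\theta^{-n}\ge1/a$. Repeat a pulse that rises linearly to $G$ in $n_0$ steps, takes the values $G\theta^j$ for $j=1,\dots,n$, and then drops to $0$. Its increments are at most $aG$. Since $\beta\le\theta^2$, at decay step $j$ we have
$$\widetilde m\ge\tfrac12ajG\theta^j,\qquad v+1\le(j+2)G^2\theta^{2j},\qquad\text{so}\qquad u\ge a\sqrt j/4.$$
Fix $n$ so large that the mean of $u$ over each pulse is at least $64/\Lambda$. For large $K$, repetition and padding give a launch of constant height and length $\lfloor K/4\rfloor$. Proposition 1 with $J=1$ gives $\mathcal A=\Omega(K)$.

(ii) For $\beta_0\le\beta\le\sqrt\theta$, condition (2) holds for every $n$, and we let $n\to\infty$. For $\sqrt\theta\le\beta\le1-\ln K/K$, use Theorem 4(iii).

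(iii) Let $M=(18/(\Lambda a))^2$, $c_1=1/(20M)$, and $\kappa=\ln K/(4K)$. Then $b\le\kappa/M$, and $G:=\sqrt{\kappa/b}$ lies in $[1,\sqrt{\ln K}]$. With $K_1=\lceil K/2\rceil$, define
$$q_k=G\exp\Big(\kappa\min\{k,K_1\}+\frac\kappa M(k-K_1)_+\Big).$$
We use the framework of Section 6. The clock has constant gradient $\sqrt a/4$. A single group of $d_1=\lfloor ad/(20Gq_{K_1})\rfloor=dK^{-1/8+o(1)}$ coordinates has gradient $q_k$. All estimates below are for large $K$.

For $k\le K_1$, a group coordinate has $v\le bq_k^2/\kappa=(q_k/G)^2$ and $\widetilde m\ge aq_k$, so $u\ge aG/\sqrt2$. By (10), $z\ge\Lambda aG/3=6G/\sqrt M$ for $k>K_1$.

Suppose that $\ln q$ has grown by at most $\kappa'\ge b$ per step over its last $\lceil1/\kappa'\rceil$ terms. These terms give $v\ge bq_k^2/(4e^2\kappa')$, so $u\le6\sqrt{\kappa'/b}$. We apply this twice:

- With $\kappa'=\kappa$, and using $u\le q_k\le eG$ for $k<1/\kappa$, we get $u\le6G$ throughout.
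- With $\kappa'=\kappa/M$, we get $u\le z$ for $k\ge K_2:=K_1+\lceil M/\kappa\rceil$.

Thus only steps before $K_2$ contribute negatively to the sum in $\Phi_i^k$. Since $q_{K_2}\le3q_{K_1}$ and $q_K\le GK^{1/4}$,
$$\Phi_i^k\ge-6\eta KGq_{K_2}-\tfrac12q_K^2\ge-10aKGq_{K_1}.$$
The total balance of the group is therefore at least $-\Delta/2$. That of the clock is at least $-\frac{ad}{16}(\eta K+\frac12)\ge-\Delta/2$. This proves (12).

By (15), $\ell_k=\Omega(\sqrt d)$. The changes of position and gradient on the group have norms at most $6\eta G\sqrt{d_1}$ and $\kappa q_K\sqrt{d_1}$, both of which are $o(\sqrt d)$. This proves (11).

Finally, for $k\ge3K/4$, we have $\|\mathbf g^k\|_1\ge d_1q_k=\Omega(dK^{1/(16M)}/G)$. Hence $\mathcal A\ge K^{c_1}$. ∎

## Conclusion

The interval $\theta\le\beta\le\sqrt\theta$ in the convergence theory of AdamW can be widened to $\theta^{1+(1+o(1))\ln K/\ln R}\le\beta\le1$ when $R\ln^2R\le K$, and this exponent is sharp. Below it, a small weight decay can raise the objective faster than the adaptive steps lower it, although Adam keeps its rate.

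We have not located both ends of the interval when $R\ln^2R>K$ and $\theta\to1$, nor treated $1-1/K<\beta<1$ in the noiseless case. It is also open whether convex objectives can produce the same separation between Adam and AdamW.
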